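# Learning under persistent drift: a proof by one induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund and Mansour showed that if the distribution of the examples drifts almost linearly over a window of $n$ steps, then minimizing a signed weighted average of past errors comes within $O(\sqrt{(d/n)\ln(n/d)})+4\gamma$ of the best hypothesis. Here $d$ is the pseudo-dimension and $\gamma$ is the deviation from linearity. We give a short, self-contained proof, for the same algorithm and with $2\gamma$ in place of $4\gamma$. The point is that the induction behind Sauer's lemma, applied to a product in place of a count, already proves uniform convergence. No double sample, random signs, covering numbers or concentration theorem is needed.

## 1 Introduction

Most analyses of learning in a changing environment assume that the change is slow [Bar92, HL94]. Freund and Mansour [FM97] observed that fast change is also tolerable, provided that its direction persists. Their algorithm extrapolates the error of each hypothesis from the recent past, giving negative weights to the oldest examples, and selects the hypothesis whose extrapolated error is smallest. Their main result [FM97, Theorem 5] bounds its error for classes of finite pseudo-dimension.

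The difficulty is to control the estimates of all hypotheses together. The argument sketched in [FM97] does this by going back through Haussler's proof of uniform convergence [Hau92], which uses a double sample, random swaps, covering numbers and Hoeffding's inequality. Mohri and Muñoz Medina [MM12] later analyzed drift through Rademacher complexity, quoting a bound on that complexity in terms of the dimension.

The shortest earlier route that we know is to insert weights into the argument used by Baraud [Bar16] for independent, non-identically distributed variables. One introduces a second sample and then random signs, passes to level sets, and conditions on the data. One then proves Sauer's lemma [Sau72] to count the patterns, bounds the moment generating function of the signed sum for each pattern, and derives a maximal inequality by summing over the patterns.

The idea of this paper is that there is no need to reduce to a finite set of patterns. In Pajor's form [Paj85], Sauer's lemma says that the number of patterns is at most the number of shattered sets. Its inductive proof splits the class in two at the last example, and uses only that the number of patterns is at most the sum of the numbers for the two parts. We show that the quantity

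$$\sup_h\ \prod_i\Big(1+\lambda_i\big(\text{expected loss of $h$ on example $i$}-\text{observed loss}\big)\Big)$$

has the same property in expectation. The same induction therefore bounds it directly, and the theorem follows by taking logarithms. The second sample, the signs, the estimate for signed sums and the sum over patterns are replaced by one line, Equation (5). Negative weights and changing distributions cost nothing, since each step involves a single example.

Several ingredients are borrowed. The counting step is Pajor's, and variants of it are used to bound packing numbers in [MV03, HS26]. Our random thresholds are a form of the level-set integration in [Bar16]. Products of the above kind, and the inequality $\ln(1+a)\ge a-a^2$, are familiar from prediction with expert advice [CMS07], and the products also appear in estimation by betting [WR24]. The closing use of Jensen's inequality is standard. What we have not seen elsewhere is the use of the splitting induction on the product itself.

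Section 2 recalls the model. Section 3 computes the bias of the estimator. Section 4.1 contains the induction, and Section 4.2 deduces the theorem. Section 5 closes with an open problem.

## 2 Preliminaries

The examples $(x_s,y_s)\in X\times[0,1]$ are independent, and the example at time $s$ has distribution $\mathcal D_s$. Fix a time $t>n$. The drift has *window size* $n$ and *accuracy* $\gamma$ if there is a distribution $\mathcal G_t$ such that

$$\Big\|\mathcal D_{t-i}-\Big(\big(1-\tfrac in\big)\mathcal D_t+\tfrac in\,\mathcal G_t\Big)\Big\|_1\le\gamma\qquad(1\le i\le n).\tag{1}$$

Let $\mathcal H$ be a class of functions from $X$ to $[0,1]$. Its *pseudo-dimension* $d$ is the largest number of pairs $(\xi_j,u_j)\in X\times\mathbb R$ for which the bits $\mathbf 1[h(\xi_j)>u_j]$ take all possible joint values as $h$ ranges over $\mathcal H$. If $d=0$ there is only one hypothesis, so we assume $d\ge1$. As in [FM97], the class is assumed permissible, which is only a measurability condition.¹

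The error of $h$ at time $t$ is $\epsilon_t(h)=\mathrm E|h(x_t)-y_t|$, and $\epsilon_t^*=\inf_{h\in\mathcal H}\epsilon_t(h)$. For the examples in the window we write

$$\ell_i(h)=|h(x_{t-i})-y_{t-i}|,\qquad \mu_i(h)=\mathrm E\,\ell_i(h).$$

The algorithm of [FM97] selects a hypothesis $\hat h_t$ that minimizes

$$\hat\epsilon_t(h)=\sum_{i=1}^n w_i\,\ell_i(h),\qquad w_i=\frac4n-\frac{6i}{n^2},$$

and predicts $\hat h_t(x_t)$. Since $(x_t,y_t)$ is independent of the past, its expected error is $\epsilon_t^{\rm alg}=\mathrm E\,\epsilon_t(\hat h_t)$.

¹ That is, $\mathcal H$ is indexed by an analytic set, and $h(x)$ is jointly measurable in the index and in $x$ [Pol84, Appendix C]. Below, a *subclass* is a subset of $\mathcal H$ defined by finitely many conditions $h(\xi)>u$ or $h(\xi)\le u$. Our suprema and shattering events are then measurable for the completed product measure, so Fubini's theorem applies. For a countable class of measurable functions this is automatic.

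## 3 Estimating the error of a fixed hypothesis

The weights are only approximately unbiased, so we begin by computing the bias. The formulas for $\sum i$ and $\sum i^2$ give

$$\sum_i w_i=1-\frac3n,\qquad \sum_i \frac in\,w_i=-\frac{n+1}{n^2},\qquad \sum_i w_i^2=\frac4n-\frac{6(n-1)}{n^3}\le\frac4n.\tag{2}$$

Hence $\sum_i|w_i|\le2$ by Cauchy–Schwarz. Also $|w_i|\le4/n$ for every $i$.

**Lemma 1.** *Under assumption (1), every $h\in\mathcal H$ satisfies*

$$\epsilon_t(h)-\gamma-\frac3n\ \le\ \mathrm E\,\hat\epsilon_t(h)\ \le\ \epsilon_t(h)+\gamma .$$

*Proof.* Let $g\in[0,1]$ be the error of $h$ under $\mathcal G_t$. The signed measure in (1) has total mass zero, and the loss is within $1/2$ of the constant $1/2$. Thus $\mu_i(h)=(1-\frac in)\epsilon_t(h)+\frac in g+r_i$ with $|r_i|\le\gamma/2$. By (2),

$$\mathrm E\,\hat\epsilon_t(h)=\epsilon_t(h)-\frac{(2n-1)\epsilon_t(h)+(n+1)g}{n^2}+\sum_i w_ir_i .$$

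The fraction lies in $[0,3/n]$, and the last sum lies in $[-\gamma,\gamma]$. ∎

## 4 Analyzing the learning algorithm

### 4.1 Bounding a product over a class of finite dimension

For a single hypothesis, the product in the next lemma is nonnegative and has expectation one. The lemma bounds the gain from choosing the hypothesis after seeing the examples.

**Lemma 2.** *For any $\lambda_1,\dots,\lambda_n\in[-1,1]$,*

$$\mathrm E\,\sup_{h\in\mathcal H}\ \prod_{i=1}^n\Big(1+\lambda_i\big(\mu_i(h)-\ell_i(h)\big)\Big)\ \le\ \sum_{j=0}^d\binom nj .$$

*Proof.* Attach to each example an independent threshold $u_i$, uniform on $[0,1]$. Put $Z_i=(x_{t-i},y_{t-i},u_i)$ and $b_i(h)=\mathbf 1[h(x_{t-i})>u_i]$. A subclass $F$ *shatters* a set $S$ of indices if $(b_i(h))_{i\in S}$ takes all $2^{|S|}$ values as $h$ ranges over $F$. Let $P_k(h)\ge0$ be the product of the first $k$ factors, and define

$$M_k(F)=\sup_{h\in F}P_k(h),\qquad N_k(F)=\#\{S\subseteq\{1,\dots,k\}: F\text{ shatters }S\}.$$

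Both are zero for empty $F$, and both depend only on $F$ and $Z_1,\dots,Z_k$. We prove by induction on $k$ that

$$\mathrm E\,M_k(F)\le \mathrm E\,N_k(F)\quad\text{for every fixed subclass }F.\tag{3}$$

This suffices, because $\mathcal H$ shatters no set of more than $d$ indices. For $k=0$ and nonempty $F$, both sides equal one.

For $k\ge1$, let $m(h)=\big|b_k(h)-\mathbf 1[y_{t-k}>u_k]\big|$, and split $F$ into $F_0$ and $F_1$ according to the value of $m(h)$. The split depends only on $Z_k$. Up to the names of the parts, it is the split according to $b_k(h)$.

*Counting.* If one of the parts shatters $S\subseteq\{1,\dots,k-1\}$, then so does $F$. If both do, then $F$ also shatters $S\cup\{k\}$. Therefore

$$N_{k-1}(F_0)+N_{k-1}(F_1)\le N_k(F).\tag{4}$$

*Averaging.* Fix $Z_1,\dots,Z_{k-1}$. Write $\mathrm E_k$ for the average over $Z_k$, and $\mathrm E_u$ for the average over $u_k$ alone. We have $m(h)=1$ when $u_k$ falls between the prediction and the label, so $\ell_k(h)=\mathrm E_u m(h)$ and $\mu_k(h)=\mathrm E_k m(h)$. For $h\in F$, the definition of the split gives

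$$P_{k-1}(h)\,m(h)\le M_{k-1}(F_1),\qquad P_{k-1}(h)\,(1-m(h))\le M_{k-1}(F_0).$$

Let $\lambda=|\lambda_k|$. If $\lambda_k\ge0$, the $k$th factor equals $(1-\lambda)+\lambda\mu_k(h)+\lambda(1-\ell_k(h))$, and hence

$$P_k(h)\le(1-\lambda)\,M_{k-1}(F)+\lambda\,\mathrm E_kM_{k-1}(F_1)+\lambda\,\mathrm E_uM_{k-1}(F_0).\tag{5}$$

If $\lambda_k<0$, the factor equals $(1-\lambda)+\lambda(1-\mu_k(h))+\lambda\ell_k(h)$, and (5) holds with $F_0$ and $F_1$ exchanged.

The right side of (5) does not involve $h$, so it bounds $M_k(F)$. Taking expectations and using $M_{k-1}(F)\le M_{k-1}(F_0)+M_{k-1}(F_1)$, we get the first inequality in

$$\mathrm E\,M_k(F)\le\mathrm E\big[M_{k-1}(F_0)+M_{k-1}(F_1)\big]\le\mathrm E\big[N_{k-1}(F_0)+N_{k-1}(F_1)\big]\le\mathrm E\,N_k(F).$$

For the second, condition on $Z_k$. This fixes $F_0$ and $F_1$ and leaves the distribution of $Z_1,\dots,Z_{k-1}$ unchanged, so the induction hypothesis applies. The third is (4). ∎

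### 4.2 Comparing the selected hypothesis with the best one

It remains to take logarithms.

**Theorem 3.** *Let $\mathcal H$ have pseudo-dimension $d$, where $1\le d\le n$. At every time $t$ at which (1) holds,*

$$\epsilon_t^{\rm alg}\le\epsilon_t^*+4\sqrt{\frac dn\ln\frac{en}d}+\frac3n+2\gamma .$$

*In particular, for $n\ge2d$,*

$$\epsilon_t^{\rm alg}\le\epsilon_t^*+10\sqrt{\frac dn\ln\frac nd}+2\gamma .$$

*Proof.* Put $\alpha=\sqrt{(d/n)\ln(en/d)}$. Errors are at most one, so we may assume $\alpha\le1/4$. By the binomial theorem,

$$\sum_{j\le d}\binom nj\le\Big(\frac nd\Big)^d\Big(1+\frac dn\Big)^n\le e^{n\alpha^2}.$$

Let

$$\Delta=\sup_{h\in\mathcal H}\big(\mathrm E\,\hat\epsilon_t(h)-\hat\epsilon_t(h)\big)=\sup_{h\in\mathcal H}\sum_iw_i\big(\mu_i(h)-\ell_i(h)\big).$$

Take $\eta=n\alpha/2$ and $\lambda_i=\eta w_i$. Then $|\lambda_i|\le1/2$, and $\sum_i\lambda_i^2\le n\alpha^2$ by (2). For $|a|\le1/2$ we have² $e^{a}\le e^{a^2}(1+a)$. Apply this to each $a=\lambda_i(\mu_i(h)-\ell_i(h))$ and multiply over $i$. Jensen's inequality and Lemma 2 give

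$$e^{\eta\,\mathrm E\Delta}\le \mathrm E\,e^{\eta\Delta}\le e^{n\alpha^2}\sum_{j\le d}\binom nj\le e^{2n\alpha^2},$$

so $\mathrm E\Delta\le4\alpha$.

Now fix any $h\in\mathcal H$. By the lower bound in Lemma 1 and the choice of $\hat h_t$,

$$\epsilon_t(\hat h_t)\le\hat\epsilon_t(\hat h_t)+\Delta+\gamma+\frac3n\le\hat\epsilon_t(h)+\Delta+\gamma+\frac3n .$$

Taking expectations and using the upper bound in Lemma 1 yields $\epsilon_t^{\rm alg}\le\epsilon_t(h)+4\alpha+3/n+2\gamma$. The infimum over $h$ gives the first claim.

For $n\ge2d$, put $\beta=\sqrt{(d/n)\ln(n/d)}$. Then $4\alpha\le4\sqrt{1+1/\ln2}\;\beta\le7\beta$ and $1/n\le\beta$, which gives the second claim. ∎

² The function $\ln(1+a)-a+a^2$ vanishes at $0$, and its derivative $a(1+2a)/(1+a)$ has the sign of $a$ for $a>-1/2$.

The second claim is Theorem 5 of [FM97], with an explicit constant and half the drift term. The condition $n\ge2d$ can be relaxed to $n\ge\rho d$ for any fixed $\rho>1$ by changing the constant.

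Some condition of this kind is implicit in [FM97], because no absolute constant works as $n/d\to1$. To see this, let the inputs be uniform on $d$ points, let $\mathcal H$ consist of all binary functions on them, and let a uniformly chosen member of $\mathcal H$ supply the labels at all times. Then $\gamma=\epsilon_t^*=0$, while inputs not seen in the window force an average error of at least $\frac12(1-1/d)^n$. For $n=d+1\to\infty$ this tends to $1/(2e)$, whereas $(d/n)\ln(n/d)$ tends to zero. The first claim of Theorem 3 holds in this range as well.

## 5 Summary and open problem

We have derived the Freund–Mansour bound from a calculation of the bias and one induction on the examples. Lemma 2 uses nothing about the drift beyond the independence of the examples. It therefore applies unchanged to other weights, such as those suited to nonlinear trajectories.

The factor $\ln(n/d)$ enters when we count the shattered sets. It is known that chaining removes such factors, at the price of a longer argument (see the discussion in [MM12]). We do not know whether some other quantity, carried through the same splitting induction, gives the rate $\sqrt{d/n}$ directly.
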